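# Markov Graphs of a Possibility Distribution under Varying Archimedean *t*-Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed continuous Archimedean $t$-norm, a strictly positive possibility distribution has a least graph relative to which it is Markov. We determine how this graph can vary when the distribution is kept and one such $t$-norm is exchanged for another. For distributions on finite universes with a single most possible state, the families of graphs that arise are exactly those which contain the complete graph and are closed under unions. The $t$-norms needed can be taken arbitrarily close to the product, and the distribution can be made to factorize with respect to each graph. Consequently, any antichain of graphs is the set of minimal Markov graphs of one distribution. For $n$ variables, universes of size $2^{\Theta(n^2)}$ are necessary and sufficient to realize all antichains. Finally, for distributions specified by tables on pairs of variables, it is NP-hard to decide whether some continuous Archimedean $t$-norm makes the Markov graph a forest.

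## 1 INTRODUCTION

The graph of a graphical model tells us how a large distribution can be stored in small pieces. A strictly positive probability distribution determines its graph. A possibility distribution does not, because possibilistic independence also involves a $t$-norm. Degrees of possibility are often assessed without any $t$-norm in mind, so one would like to know how much of the graph is due to this choice.

The theory for a fixed $t$-norm was developed in (Vejnarová 2000) (Vejnarová 2002). For an Archimedean $t$-norm and a strictly positive distribution, conditional independence is a graphoid, and the pairwise, local and global Markov properties coincide. Properties of independence in different calculi are compared in (Fonck 1994) (Studený 1995) (Hannula 2023). These works ask which rules hold for all distributions within a calculus. We keep one distribution and let the calculus vary.

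The question is related to measurement theory. Graphs of additive decompositions of a given function were studied in (Bacchus and Grove 1995). Orderings of a finite product that have an additive representation were characterized in (Kraft et al. 1959) (Scott 1964), and orderings that force a given interaction in (Crona et al. 2017). We need the whole family of interaction graphs compatible with one ordering, and we know of no earlier description of these families.

Such a family is easily seen to be closed under unions. Our main result (Theorem 1) is that, for families containing the complete graph, there is no other restriction. In Section 4 we deduce that the intersection property and the uniqueness of the minimal graph fail as badly as possible once the $t$-norm is left free. There we also bound the size of the examples and the complexity of choosing a $t$-norm.

## 2 BASIC TERMINOLOGY

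We follow the definitions of (Vejnarová 2000), which rest on (de Cooman 1997), and translate them into additive form.

### 2.1 TRIANGULAR NORMS

A *generator* is a continuous strictly decreasing function $g:[0,1]\to[0,\infty]$ with $g(1)=0$. The continuous Archimedean $t$-norms are exactly the operations

$$T(a,b)=g^{-1}\big(\min\{g(0),\,g(a)+g(b)\}\big)$$

with $g$ a generator (Klement et al. 2000). We call them simply *Archimedean*. Such a $t$-norm is *strict* if $g(0)=\infty$. The product has generator $-\log a$, and the Łukasiewicz $t$-norm has generator $1-a$.

### 2.2 POSSIBILITY DISTRIBUTIONS AND CONDITIONAL INDEPENDENCE

Let $V=\{1,\dots,n\}$, $n\ge2$, and let $\mathbf X=\mathbf X_1\times\dots\times\mathbf X_n$, where each universe $\mathbf X_i$ is finite and has at least two elements. Throughout the paper a *distribution* is a strictly positive function $\pi:\mathbf X\to(0,1]$ with maximum 1. A point where $\pi=1$ is a *mode*. Marginals $\pi_A$ are obtained by maximization.

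A conditional $\pi_{A|C}$ is a solution of $\pi_{A\cup C}=T(\pi_{A|C},\pi_C)$. For disjoint $A,B,C\subseteq V$, the independence statement $I_T(A,B|C)$ means

$$\pi_{A\cup B\cup C}=T\big(T(\pi_{A|C},\pi_{B|C}),\pi_C\big).$$

If $T$ has generator $g$, then by positivity this is equivalent to

$$g(\pi_{A\cup B\cup C})=g(\pi_{A\cup C})+g(\pi_{B\cup C})-g(\pi_C).\tag{1}$$

The statement is *saturated* if $A,B\neq\emptyset$ and $A\cup B\cup C=V$. In that case (1) holds if and only if $g\circ\pi$ is the sum of a function of $x_{A\cup C}$ and a function of $x_{B\cup C}$; compare Lemmas 1 and 2 of (Vejnarová 2000).

### 2.3 MARKOV PROPERTIES AND FACTORIZATION

Graphs are undirected, have vertex set $V$, and are identified with their edge sets. We write $K$ for the complete graph, $O$ for the edgeless graph, and $N=\binom n2$.

An *$ij$-rectangle* consists of four points $(a,b,r)$, $(a',b,r)$, $(a,b',r)$, $(a',b',r)$, where $a,a'\in\mathbf X_i$, $b,b'\in\mathbf X_j$ and $r$ lists the other coordinates. The *mixed difference* of a function $\kappa$ on it is

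$$\kappa(a,b,r)-\kappa(a',b,r)-\kappa(a,b',r)+\kappa(a',b',r).$$

Let $G(\kappa)$ consist of the pairs $ij$ for which some mixed difference is nonzero. Changing one coordinate at a time, we see that a saturated statement $I_T(A,B|C)$ holds if and only if $G(g\circ\pi)$ has no edge between $A$ and $B$. We call

$$G_T(\pi)=G(g\circ\pi)$$

the *Markov graph* of $\pi$ under $T$.

The *pairwise Markov property* relative to $G$ and $T$ requires $I_T(i,j|V\setminus\{i,j\})$ for all $ij\notin G$. It thus says that $G\supseteq G_T(\pi)$. By Corollary 1 of (Vejnarová 2000) it is equivalent, in our setting, to the local and the global property, so we simply say that $\pi$ is *Markov*.

The distribution *factorizes* with respect to $G$ and $T$ if it is a $T$-product of $[0,1]$-valued functions, each depending on a complete subset of $G$. For strict $T$ this holds whenever $g\circ\pi$ is a sum of nonnegative functions of vertices and edges of $G$.

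## 3 MARKOV GRAPHS OF ONE DISTRIBUTION

The object of our study is the *spectrum*

$$\mathcal S(\pi)=\{G_T(\pi):T\text{ Archimedean}\}.$$

### 3.1 NECESSARY CONDITIONS

Call $\kappa:\mathbf X\to\mathbb R$ a *ranking* of $\pi$ if $\kappa(x)\le\kappa(x')$ holds exactly when $\pi(x)\ge\pi(x')$.

**Lemma 1** *Let $\pi$ be a distribution.*

*(i) $\mathcal S(\pi)$ consists of the graphs $G(\kappa)$, where $\kappa$ is a ranking of $\pi$.*

*(ii) $\mathcal S(\pi)$ is closed under unions.*

*(iii) If $\pi$ has a unique mode, then $K\in\mathcal S(\pi)$.*

*Proof.* Each $g\circ\pi$ is a ranking. Conversely, if $\kappa$ is a ranking, then $\kappa-\min\kappa$ is a strictly decreasing function of the finitely many values of $\pi$ and vanishes at the value 1. This function extends to a generator, which proves (i).

If $\kappa,\kappa'$ are rankings, so is $\kappa+c\kappa'$ for $c>0$. For all but finitely many $c$ its graph is $G(\kappa)\cup G(\kappa')$. This proves (ii).

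For (iii), lower the value of a ranking at the mode by a large constant. The result is a ranking whose mixed difference is nonzero on every rectangle with four distinct corners that include the mode. □

Spectra need not be closed under intersections. This can be seen from the distributive rule of measurement theory (Krantz et al. 1971).

**Example 1** Let $\pi(x)=(x_1+x_2)x_3/12$ on $\{1,2,3\}^2\times\{1,2\}$. Its Markov graph is $\{12\}$ under the product and $\{13,23\}$ under the Łukasiewicz $t$-norm.

Suppose that $f_1(x_1)+f_2(x_2)+f_3(x_3)$ were a ranking. Ties between points with equal $x_1+x_2$ and equal $x_3$ force all increments of $f_1$ and $f_2$ to have one value $a\ne0$. The tie between $(1,1,2)$ and $(2,2,1)$ gives $f_3(2)-f_3(1)=2a$. The tie between $(1,2,2)$ and $(3,3,1)$ gives $3a$ for the same difference. Hence $O\notin\mathcal S(\pi)$. ◇

### 3.2 RIGID EXTENSIONS

To prescribe a spectrum we must control all rankings of a distribution. We will enlarge the universes and create ties so that any ranking which misses even one edge is an affine function of a given vector-valued map (Lemma 2). The enlargement must also avoid creating comparisons that would exclude the rankings we want (Lemma 3). Forcing affinity by additive coincidences is familiar from the theory of Freiman homomorphisms (Tao and Vu 2006).

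Let $\mathbf Y_k=\{o\}\cup P_k$, $k\in V$, be finite sets with $o\notin P_k$. Let $\mathbf Y$ be their product and $\mathbf o=(o,\dots,o)$. Let $\Phi:\mathbf Y\to\mathbb Z^D$ have nonnegative entries, bounded by an integer $R\ge1$, and let $\Phi(\mathbf o)=0$.

We work in the lattice $(\mathbb Z^D)^{n+1}$, whose blocks are numbered $0,\dots,n$, with the maximum norm. For $v\in\mathbb R^D$, let $v^{(k)}$ have $v$ in block $k$ and zeros elsewhere. For a positive integer $M$ put

$$\iota(v)=v^{(0)}+M\big(v^{(1)}+\dots+v^{(n)}\big).$$

Let $B$ be the set of lattice vectors of norm at most $R$, and define

$$Z_k=\{m\,\Phi(y)^{(k)}+b:\ y\in\mathbf Y,\ m\in\{0,\dots,M\},\ b\in B\}.$$

Each $Z_k$ contains $B$. It is connected by unit steps, because the translates of $B$ for consecutive $m$ overlap.

The new universe $\mathbf X_k$ is the disjoint union of $P_k$ and $Z_k$. For $x\in\mathbf X$, let $\bar x\in\mathbf Y$ be obtained by replacing each coordinate lying in $Z_k$ by $o$. Put

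$$\Psi(x)=\iota\Phi(\bar x)+\sum_{k:\,x_k\in Z_k}x_k.\tag{2}$$

We call $C_y=\{x:\bar x=y\}$ the *cell* of $y$. We regard $y$ as a point of its cell by reading $o$ as the zero vector.

For $y\in\mathbf Y$ and $b\in B$, the vector $\iota\Phi(y)+b$ is the sum of

$$M\Phi(y)^{(1)}+\Phi(y)^{(0)}\in Z_1,\qquad M\Phi(y)^{(2)}+b\in Z_2,\qquad M\Phi(y)^{(k)}\in Z_k\quad(k\ge3).$$

Therefore

$$\iota\Phi(\mathbf Y)+B\subseteq\Psi(C_{\mathbf o}).\tag{3}$$

**Lemma 2** *Let $F:\mathbf X\to\mathbb R$ satisfy $F(x)=F(x')$ whenever $\Psi(x)=\Psi(x')$. If $G(F)\ne K$, then $F=c+\lambda\circ\Psi$ for a constant $c$ and a linear functional $\lambda$.*

*Proof.* Fix $ij\notin G(F)$.

*Step 1: $F$ is affine in $\Psi$ on each cell $C_y$ with $y_i=y_j=o$.* Write the points of the cell as $(z,z',r)$ with $z\in Z_i$, $z'\in Z_j$. Let $e$ be a standard basis vector with $z+e\in Z_i$. Then

$$
\begin{aligned}
F(z+e,z',r)-F(z,z',r)&=F(z+e,0,r)-F(z,0,r)\\
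&=F(z,e,r)-F(z,0,r)\\
&=F(0,e,r)-F(0,0,r).
\end{aligned}
$$

The first and third equalities use $ij\notin G(F)$, and the second compares points with the same value of $\Psi$. Denote the last difference by $\lambda_r(e)$ and extend $\lambda_r$ linearly. Since $F(e,0,r)=F(0,e,r)$, steps in $z'$ have the same increments. By connectedness,

$$F(z,z',r)=F(0,0,r)+\lambda_r(z+z').$$

Let $r'$ arise from $r$ by adding $e$ to one coordinate, within the cell. Then $F(b,0,r')=F(b,e,r)$ for all $b\in B$. Hence $\lambda_{r'}=\lambda_r$ and $F(0,0,r')=F(0,0,r)+\lambda_r(e)$. Connectedness now gives the claim.

*Step 2: these cells have a common affine function.* Write $F=c+\lambda\circ\Psi$ on $C_{\mathbf o}$, and put $E=F-c-\lambda\circ\Psi$ on all of $\mathbf X$. Like $F$, the function $E$ depends only on $\Psi$. By (3) it vanishes wherever $\Psi\in\iota\Phi(\mathbf Y)+B$, and in particular on $\mathbf Y$.

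If $y_i=y_j=o$, then $\Psi(C_y)$ contains $\iota\Phi(y)+B$. An affine function vanishing on a translate of $B$ is zero, so Step 1 gives

$$E(x)=0\quad\text{whenever }x_i\in Z_i\text{ and }x_j\in Z_j.\tag{4}$$

*Step 3: the remaining cells.* By (2), $\Psi$ has the same mixed difference on an $ij$-rectangle as on its image under $x\mapsto\bar x$. The function $F$ has mixed difference zero on both. Thus $E$ has the same mixed difference on both, and it is zero because $E$ vanishes on $\mathbf Y$. So $ij\notin G(E)$.

Consider a cell $C_y$ with $y_i=o$. The effect on $E$ of moving $x_i$ within $Z_i$ is the same as when $x_j=0$, and is therefore zero by (4). When $x_i=0$, a unit step $e$ in another coordinate changes $\Psi$ exactly as moving $x_i$ to $e$ does. Such steps therefore have no effect on $E$ either. Hence $E$ is constant on $C_y$, with value $E(y)=0$. The same holds if $y_j=o$.

Finally, any point $(x_i,x_j,r)$ forms a rectangle with $(0,x_j,r)$, $(x_i,0,r)$ and $(0,0,r)$. We have shown that $E$ vanishes at these three corners, so $E=0$ everywhere. □

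For the second lemma we need the following condition, in which $\Phi(\mathbf Y)-\Phi(\mathbf Y)$ is the set of differences:

$(*)$ every integer vector in the set

$$Q=\{\alpha\Phi(y)-\beta\Phi(y'):\ y,y'\in\mathbf Y,\ \alpha,\beta\in[0,1]\}$$

belongs to $\Phi(\mathbf Y)-\Phi(\mathbf Y)$.

**Lemma 3** *Assume $(*)$, and let $M$ be sufficiently large. Then for every $u\in\mathbb R^D$:*

*(i) if $\Psi(x)-\Psi(x')=\iota(u)$ for some $x,x'\in\mathbf X$, then $u\in\Phi(\mathbf Y)-\Phi(\mathbf Y)$;*

*(ii) if $z-z'=\iota(u)$ for some $z,z'\in Z_k$, then $u=0$.*

*Proof.* Since $Q$ is compact, there is $\delta\in(0,1)$ such that every integer vector within distance $\delta$ of $Q$ lies in $Q$. Take $M>2nR/\delta$. In both assertions, block 0 shows that $u$ is an integer vector.

(i) If $x_k\in Z_k$, fix an expression $x_k=m\Phi(y)^{(k)}+b$ and put $w_k=(m/M)\Phi(y)$. If $x_k\in P_k$, put $w_k=0$. Define $w'_k$ from $x'$ in the same way. All these vectors are nonnegative. Dividing block $k$ of our equation by $M$ gives

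$$\big\|u-\big(\Phi(\bar x)+w_k\big)+\big(\Phi(\bar x')+w'_k\big)\big\|\le 2nR/M<\delta\qquad(k\in V).\tag{5}$$

Suppose that $\bar x\neq\mathbf o$ and $\bar x'\ne\mathbf o$. Apply (5) to a $k$ with $x_k\in P_k$. Since $w_k=0$ and $w_k'\ge0$, integrality gives $u\le\Phi(\bar x)-\Phi(\bar x')$ in every entry. A $k$ with $x'_k\in P_k$ gives the opposite inequality. So $u=\Phi(\bar x)-\Phi(\bar x')$.

Otherwise we may assume $\bar x'=\mathbf o$. Choose $k$ with $x_k\in P_k$ if there is one, and any $k$ if not. Then $\Phi(\bar x')=0$, and one of $\Phi(\bar x)$, $w_k$ is zero. By (5), $u$ is within $\delta$ of $Q$. Hence $u\in Q$, and $(*)$ applies.

(ii) In a block numbered by an element of $V\setminus\{k\}$ we have $\|Mu\|\le2R<M$. Thus $u=0$. □

### 3.3 CHARACTERIZATION OF SPECTRA

**Theorem 1** *For a family $\mathcal G$ of graphs on $V$ the following statements are equivalent.*

*(i) $\mathcal G$ is the spectrum of a strictly positive distribution on finite universes that has a unique mode.*

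*(ii) $\mathcal G$ contains $K$ and is closed under unions.*

*If they hold and $\eta>0$, the distribution $\pi$ can be chosen with the following property. For each $G\in\mathcal G$ there is a strict $t$-norm $T$ such that $G_T(\pi)=G$, $\pi$ factorizes with respect to $G$ and $T$, and $|T(a,b)-ab|<\eta$ for all $a,b\in[0,1]$.*

*Proof.* Lemma 1 shows that (i) implies (ii). Assume (ii) and put $\mathcal G'=\mathcal G\setminus\{O\}$. Square brackets will denote the indicator of a condition.

*The map $\Phi$.* Let $P_k=\mathcal G'$ for every $k$. If $O\notin\mathcal G$, add one more element $\star$ to $P_1$. Let $\mathbb Z^D$ have standard basis vectors $a_{k,G}$ and $d_G$, for $k\in V$ and $G\in\mathcal G'$. Put $s=\sum_G d_G$ and

$$\Phi(y)=\sum_{k,G}[y_k=G]\,a_{k,G}+[y_1=\star]\,s+\sum_{G}\sum_{ij\in G}[y_i=y_j=G]\,d_G .$$

Let $U$ be the real span of the vectors $d_G$. If $\Phi(y)$ and $\Phi(y')$ have the same $a$-entries, then $y$ and $y'$ differ at most by an exchange of $\star$ and $o$. Thus

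$$\big(\Phi(\mathbf Y)-\Phi(\mathbf Y)\big)\cap U=\begin{cases}\{0\}&\text{if }O\in\mathcal G,\\ \{0,s,-s\}&\text{otherwise.}\end{cases}\tag{6}$$

To check $(*)$, let $v,v'\in\Phi(\mathbf Y)$ and $\alpha,\beta\in[0,1]$, with $\alpha v-\beta v'$ an integer vector. Every nonzero vector of $\Phi(\mathbf Y)$ has an entry equal to 1. This settles the cases $v=0$, $v'=0$ and $v=v'$. In the other cases it shows that if one of $\alpha,\beta$ is an integer, then both are, as required.

If $v$ and $v'$ differ in an $a$-entry, that entry of $\alpha v-\beta v'$ is $\alpha$ or $-\beta$, and we are done. If not, then $v-v'=\pm s$, and the common $a$-entries include a 1, so $\alpha-\beta$ is an integer. From $\alpha v-\beta v'=(\alpha-\beta)v'\pm\alpha s$ we see that $\alpha$ is an integer. So $(*)$ holds.

Construct $\mathbf X$ and $\Psi$ as in Section 3.2, with $M$ as in Lemma 3. Then

$$\Psi(x)=\sum_k\psi_k(x_k)+\sum_G\sum_{ij\in G}[x_i=x_j=G]\,\iota(d_G),\tag{7}$$

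where $\psi_k(z)=z$ on $Z_k$, $\psi_k(G)=\iota(a_{k,G})$ and $\psi_1(\star)=\iota(s)$. For $ij\in G$, the mixed difference of $\Psi$ on a rectangle with $x_i,x_j\in\{0,G\}$ is $\iota(d_G)$. Hence every linear functional $\lambda$ satisfies

$$G(\lambda\circ\Psi)=\bigcup\{H\in\mathcal G':\lambda(\iota(d_H))\ne0\}.\tag{8}$$

*The distribution.* Choose a linear functional $\ell$ which vanishes on $\iota(U)$, is positive on all $\iota(a_{k,G})$, and is nonzero on every vector of $\Psi(\mathbf X)-\Psi(\mathbf X)$ outside $\iota(U)$. This is possible: among the functionals vanishing on $\iota(U)$, the second requirement defines a nonempty open set and the third removes finitely many hyperplanes.

For each $G\in\mathcal G$ choose a linear functional $\lambda_G$ with $\lambda_G(\iota(d_H))=[H=G]$ for all $H\in\mathcal G'$. Put

$$\kappa_G=(\ell+\varepsilon\lambda_G)\circ\Psi-c_G,$$

where $\varepsilon>0$ and the constant $c_G$ makes the minimum zero. By (8), $G(\kappa_G)=G$.

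For small $\varepsilon$, all the functions $\kappa_G$ order $\mathbf X$ in the same way. Indeed, if $\Psi(x)-\Psi(x')\notin\iota(U)$, the sign of $\kappa_G(x)-\kappa_G(x')$ is determined by $\ell$. Otherwise, by Lemma 3(i) and (6), either $\Psi(x)=\Psi(x')$, or $O\notin\mathcal G$ and $\Psi(x)-\Psi(x')=\pm\iota(s)$. In the latter case $\kappa_G(x)-\kappa_G(x')=\pm\varepsilon$, with the same sign for every $G$.

Put $\pi=\exp(-\kappa_K)$. Every $\kappa_G$ is a ranking of $\pi$, so $\mathcal G\subseteq\mathcal S(\pi)$.

*No other graph occurs.* Let $\kappa$ be a ranking of $\pi$ with $G(\kappa)\ne K$. It depends only on $\Psi$, so $\kappa=c+\lambda\circ\Psi$ by Lemma 2. By (8), $G(\kappa)$ is a union of members of $\mathcal G'$. It remains to exclude the empty union when $O\notin\mathcal G$. In that case $\kappa_K(\star,0,\dots,0)>\kappa_K(0,\dots,0)$, and $\kappa$ satisfies the same inequality. Thus $\lambda(\iota(s))>0$, and some $\lambda(\iota(d_H))$ is nonzero. We conclude that $\mathcal S(\pi)=\mathcal G$.

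*The mode and the factorization.* The function $\ell\circ\psi_k$ is nonnegative on $P_k$. By Lemma 3(ii) and the choice of $\ell$, it is injective on $Z_k$, and so it takes a negative value on $B=-B$. It therefore has a unique minimizer $z_k$, which lies in $Z_k$. For small $\varepsilon$, the point $z_k$ is also the unique minimizer of $f_{k,G}=(\ell+\varepsilon\lambda_G)\circ\psi_k$. By (7),

$$\kappa_G(x)=\sum_k\big(f_{k,G}(x_k)-f_{k,G}(z_k)\big)+\varepsilon\sum_{ij\in G}[x_i=x_j=G].$$

All terms are nonnegative, and $(z_1,\dots,z_n)$ is the only mode of $\pi$.

Let $h$ be the piecewise linear increasing bijection of $[0,\infty)$ which interpolates the points $(\kappa_K(x),\kappa_G(x))$ and has slope 1 after the last of them. Then $g(a)=h(-\log a)$ generates a strict $t$-norm $T$ with $g\circ\pi=\kappa_G$. Hence $G_T(\pi)=G$, and $\pi$ factorizes with respect to $G$ and $T$.

Finally, both $h$ and $h^{-1}$ differ from the identity by at most $\theta=\max|\kappa_G-\kappa_K|$. This gives $|T(a,b)-ab|\le3\theta$, and $\theta\to0$ as $\varepsilon\to0$. □

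By Lemma 1(ii), a family containing $K$ is thus a spectrum if and only if it is closed under unions, whether or not the mode is required to be unique. For families without $K$, closure under unions does not decide the matter.

**Example 2** On $\{-1,1\}^4$ the function

$$c(x)=x_1x_2+x_2x_3+x_3x_4-x_4x_1$$

takes only the values $\pm2$. Let $\pi=1$ where $c=2$, and $\pi=\frac12$ elsewhere. Every ranking is a nonconstant affine function of $c$, so the spectrum consists of the 4-cycle alone.

In contrast, no spectrum consists of the graph $\{12,34\}$ alone. A ranking with this graph has the form $\kappa=f(x_1,x_2)+f'(x_3,x_4)$, where $f$ depends on $x_1$ and $f'$ on $x_3$. Then $e^\kappa=e^fe^{f'}$ is another ranking, and its graph contains $13$. ◇

## 4 MARKOV PROPERTIES FOR AN UNSPECIFIED *T*-NORM

Let $\mathcal M(\pi)$ be the family of graphs relative to which $\pi$ is Markov for at least one Archimedean $t$-norm. It consists of the supergraphs of members of $\mathcal S(\pi)$, so it is nonempty and upward closed.

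### 4.1 MINIMAL GRAPHS AND THE INTERSECTION PROPERTY

A nonempty upward closed family contains $K$ and is closed under unions. Theorem 1 and Sperner's theorem on antichains therefore give the following.

**Corollary 1** *Every nonempty upward closed family of graphs equals $\mathcal M(\pi)$ for some distribution $\pi$. The largest possible number of minimal graphs in $\mathcal M(\pi)$ is $\binom{N}{\lfloor N/2\rfloor}$.*

**Example 3** Let $G\neq K$, and apply Corollary 1 to the proper supergraphs of $G$. For the resulting distribution, every proper subset of the pairwise Markov statements of $G$ holds under a common Archimedean $t$-norm. Nevertheless, no Archimedean $t$-norm satisfies them all. ◇

Write a saturated statement as a pair $(A,B)$. *Symmetry* passes from $(A,B)$ to $(B,A)$, and *weak union* passes to $(A,B')$ for $\emptyset\ne B'\subseteq B$. The next result shows that no weakened form of the intersection property for saturated statements, beyond what these two rules imply, survives when each statement may use its own $t$-norm.

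**Corollary 2** *Let $\mathcal J$ be a set of saturated statements. There is a distribution for which $\mathcal J$ is exactly the set of saturated statements valid under at least one Archimedean $t$-norm if and only if $\mathcal J$ is closed under symmetry and weak union.*

*Proof.* Let $K[A,B]$ be $K$ with the edges between $A$ and $B$ removed. By Section 2.3, $(A,B)$ is valid under some Archimedean $t$-norm if and only if $K[A,B]\in\mathcal M(\pi)$. Moreover, $K[A',B']\supseteq K[A,B]$ holds exactly when $A'\subseteq A$ and $B'\subseteq B$, or $A'\subseteq B$ and $B'\subseteq A$. This proves necessity. For sufficiency, apply Corollary 1 to the upward closure of $K$ and the graphs $K[A,B]$ with $(A,B)\in\mathcal J$. □

### 4.2 EXAMPLES ON SMALLER UNIVERSES

The universes of Section 3 are very large. When only $\mathcal M(\pi)$ is prescribed, a more economical construction is available. We break the ties of an additive function along cycles of comparisons, a device which goes back to the study of cancellation conditions (Kraft et al. 1959) (Scott 1964). Our cycles are arranged so that any one of a specified set of edges can account for the broken ties, and so that the ordering does not depend on which edge is used.

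**Theorem 2** *Let $S_1,\dots,S_r$, $r\geq 1$, be nonempty subsets of $K$. There is a distribution $\pi$ on universes of size $2rn^2$ such that $\mathcal M(\pi)$ consists exactly of the graphs meeting every $S_p$. It has the form $\pi=\exp(\min\kappa-\kappa)$, where $\kappa$ is a sum of integer tables on single variables and pairs of variables, computable in time polynomial in $r$ and $n$.*

*Proof.* Put $L=n^2$. For each $p$ take a separate cycle of $L$ *labels*; $k+1$ and $k-1$ denote the neighbours of the label $k$ in its cycle. Assign to each label $k$ of this cycle a pair $\{i(k),j(k)\}\in S_p$, using every pair of $S_p$ at least once. A value of the $i$-th variable is $x_i=(k_i,\sigma_i)$, where $k_i$ is a label and $\sigma_i=\pm1$.

Let the numbers $u_k$ and $\omega_i(k)$, for all labels $k$ and all $i\ge2$, be distinct powers of 10. Put $\omega_1(k)=-\sum_{i\ge2}\omega_i(k)$, and define the additive function

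$$\kappa_0(x)=\sum_i\omega_i(k_i)+\sum_k\Big([k_{i(k)}=k]\,\sigma_{i(k)}(u_k+u_{k-1})+[k_{j(k)}=k]\,\sigma_{j(k)}(u_k-u_{k-1})\Big).$$

Now select one label in each cycle. Put $\tau_k=L$ for selected labels and $\tau_k=0$ for the others. The equations

$$(c_k+\tau_k)-(c_{k+1}-\tau_{k+1})=2\tag{9}$$

are consistent around each cycle, since both sides sum to $2L$. They have an integer solution with $|c_k|\le2L$. Put

$$\gamma(x)=c_{k_1}+\sum_k\tau_k\,[k_{i(k)}=k_{j(k)}=k]\,\sigma_{i(k)}\sigma_{j(k)},\qquad \kappa=5nL\,\kappa_0+\gamma .$$

We claim that the ordering given by $\kappa$ does not depend on the selection. Since $|\gamma|\le2nL$, it suffices to consider points with $\kappa_0(x)=\kappa_0(x')$. In $\kappa_0(x)-\kappa_0(x')$, each of the chosen powers of 10 has an integer coefficient of absolute value at most 8. All these coefficients must therefore vanish. Those of the $\omega_i(k)$ give

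$$[k_i=k]-[k_1=k]=[k'_i=k]-[k'_1=k]\quad\text{for all }i,k.$$

So either $x$ and $x'$ have the same labels, or each of them uses a single label.

Suppose that they have the same labels. Put

$$A_k=\tfrac12[k_{i(k)}=k]\,(\sigma_{i(k)}-\sigma'_{i(k)})\in\{0,\pm1\},$$

and define $B_k$ likewise with $j(k)$. The coefficient of $u_k$ gives $A_k+B_k+A_{k+1}-B_{k+1}=0$. Thus the parity of $A_k+B_k$ is constant along each cycle. It is even, because $L>n$ and so some label of the cycle is unused. Whenever both $i(k)$ and $j(k)$ carry the label $k$, then, either both signs change or neither does. Hence $\gamma(x)=\gamma(x')$.

Suppose instead that each point uses a single label, and that the two labels differ. At a point with the single label $k$,

$$\kappa_0=\begin{cases}2\sigma_{i(k)}u_k&\text{if }\sigma_{i(k)}=\sigma_{j(k)},\\ 2\sigma_{i(k)}u_{k-1}&\text{otherwise.}\end{cases}\tag{10}$$

After a possible exchange, $x$ therefore has label $k$ and equal signs on the pair of $k$, while $x'$ has label $k+1$ and opposite signs on the pair of $k+1$. By (9), $\gamma(x)-\gamma(x')=2$. This proves the claim.

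Define $\pi$ from any one selection. If $G$ meets every $S_p$, select labels whose pairs lie in $G$. The corresponding $\kappa$ is a ranking of $\pi$ with $G(\kappa)\subseteq G$, so $G\in\mathcal M(\pi)$.

Conversely, let $x_k^{\sigma\sigma'}$ be the point with the single label $k$, signs $\sigma,\sigma'$ at $i(k),j(k)$, and positive signs elsewhere. By (9) and (10), every ranking $\rho$ of $\pi$ satisfies

$$\rho(x_k^{++})>\rho(x_{k+1}^{+-}),\qquad\rho(x_k^{--})>\rho(x_{k+1}^{-+}).$$

Summing over the cycle of $S_p$ gives

$$\sum_k\big(\rho(x_k^{++})-\rho(x_k^{+-})-\rho(x_k^{-+})+\rho(x_k^{--})\big)>0 .$$

One of these mixed differences is nonzero, so $G(\rho)$ meets $S_p$.

There are polynomially many table entries, each with $O(rn^3)$ digits, which gives the bound on the running time. □

### 4.3 LOWER BOUNDS

Let $q(n)$ be the least $q$ such that every nonempty upward closed family of graphs on $V$ equals $\mathcal M(\pi)$ for a distribution on universes of size at most $q$.

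**Theorem 3** *With $N=\binom n2$,*

$$\tfrac12N-O(\log n)\le\log_2q(n)\le N+O(\log n).$$

*Proof.* A graph belongs to an upward closed family if and only if it meets $K\setminus H$ for every graph $H$ outside the family. The family of all graphs is realized by $\pi\equiv1$, and Theorem 2 realizes the others with $r<2^N$. Thus $q(n)\le2^{N+1}n^2$.

For the lower bound, take any set of graphs which have $\lfloor(N-1)/2\rfloor$ edges and omit the edge $12$. Add the graph $\{12\}$ and close upwards. Different sets give different families, so we obtain at least $2^{2^{N-1}/N}$ families containing $\{12\}$.

Put $q=q(n)$. Duplicating values does not change the spectrum, so all these families are realized on fixed universes of size exactly $q$. Each realizing distribution has a ranking of the form $f(x_1,x_2)+\sum_{k\ge3}f_k(x_k)$. These functions form a vector space of dimension $d\le nq^2$. The ordering of $\mathbf X$, and hence $\mathcal M(\pi)$, is determined by the signs of $m=\binom{q^n}{2}$ linear forms on this space.

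The maximal number $s(m,d)$ of sign patterns satisfies $s(m,d)\le s(m-1,d)+2s(m-1,d-1)$, since a new hyperplane divides only the faces it meets. By induction $s(m,d)\le(2m+1)^d\le q^{2nd}$. Consequently,

$$2n^2q^2\log_2q\ge2^{N-1}/N .$$

As $\log_2q=O(n^2)$ by the upper bound, the lower bound follows. □

Since different $t$-norms give different graphs, it is natural to look for one that gives a simple graph. Theorem 2 shows that this is computationally hard.

**Theorem 4** *Let $\pi=\exp(\min\kappa-\kappa)$, where $\kappa$ is given as a sum of integer tables on single variables and pairs of variables, written in binary. It is NP-hard to decide whether there is an Archimedean $t$-norm $T$ such that*

*(i) $G_T(\pi)$ has at most a given number of edges;*

*(ii) $G_T(\pi)$ is a forest.*

*Proof.* Both properties pass to subgraphs, so we may ask for a member of $\mathcal M(\pi)$ instead. We reduce from the hitting set and satisfiability problems (Karp 1972).

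For (i), identify the ground set of a hitting set instance with a subset of $K$, and apply Theorem 2 to its sets.

For (ii), take a formula in conjunctive normal form. For each Boolean variable take a separate triangle, and name its edges by the two literals and by the word "compulsory". Apply Theorem 2 to the singletons of compulsory edges and to the clauses, read as sets of edges.

A forest meeting all these sets contains every compulsory edge, and hence at most one literal of each variable. Its literals therefore extend to a satisfying assignment. Conversely, the true literals of a satisfying assignment and the compulsory edges form a forest meeting all the sets. □

## 5 CONCLUSIONS

For strictly positive distributions on finite universes, a fixed Archimedean $t$-norm yields one least Markov graph. We have described what happens when the $t$-norm varies. If the mode is unique, the resulting graphs include the complete graph and are closed under unions, and they obey no other law. All of them can already appear under arbitrarily small perturbations of the product. The use of one common $t$-norm in Theorem 4 and Corollary 1 of (Vejnarová 2000) is thus essential, in the precise sense of our Corollaries 1 and 2.

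Three questions remain. The first is to describe the spectra that omit the complete graph; Example 2 shows that this is nontrivial even for spectra with one member. The second is to close the factor of two between the bounds of Theorem 3. The third concerns non-Archimedean $t$-norms, including Gödel's, for which the pairwise and global Markov properties may differ and to which our results do not apply.
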